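\documentclass{llncs}
\usepackage{amsmath,amssymb}
\let\emptyset=\varnothing
\newcommand{\Var}{\mathit{Var}}
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\Set}[1]{\mathit{Set}({#1})}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Rep}{\mathit{Rep}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Term}{\mathit{Term}}
\newcommand{\Rlin}{\mathcal{R}_{\mathit{lin}}}
\newcommand{\bt}{{\overline{\tau}}}
\newcommand{\bs}{{\overline{\sigma}}}

\begin{document}

\title{Best Filters and Unfolding Depth for Binary Constraint Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The criterion of Payet and Mesnard proves that a recursive binary CLP rule loops by exhibiting a filter, that is, a set of argument positions with a condition on them. If no filter is found, one unfolds the rule and tries again. We ask whether one can tell when this search is hopeless. For the logical form of the criterion, we show that in every constraint domain a rule of arity $n$ has a best filter, which succeeds whenever some filter does, and that $O(n\log n)$ subsumption tests compute it. The existence of a successful filter is decidable in polynomial time over finite trees and is coNP-complete over linear real constraints with rational coefficients. Over finite trees, we also decide whether some unfolding of a single rule has a successful filter. For a rule of size $m$, the first such unfolding has depth $2^{O(m^2)}$. Rules of arity two attain this bound, up to the constant in the exponent.
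\end{abstract}

\section{Introduction}

Static non-termination analysis of logic programs often works on binary rules. The binary unfoldings of a program \cite{GG94} have the same termination behaviour as the program \cite{CT99}, so one can generate finitely many of them and examine those that are recursive. The simplest test asks whether the body of such a rule is more general than its head.

Payet and Mesnard strengthened this test with \emph{filters}, for logic programs \cite{PM06} and for constraint logic programs \cite{PM05}. A filter exempts some argument positions from the comparison, provided that they satisfy a condition under which they cannot block a derivation. The paper \cite{PM05} ends with the problem of computing a useful filter. Its journal version \cite{PM09} gives a procedure that goes through the subsets of positions and tries one candidate condition for each.

The analysis thus makes three choices: the positions, the condition and the depth of unfolding. When it fails, we do not learn whether the rule is beyond the criterion or the choices were bad. There are exponentially many sets of positions, and there may be infinitely many conditions and depths. Can one nevertheless decide whether \emph{some} choice succeeds, and how far must one unfold before giving up? To our knowledge, this has not been asked. We give the following answers for one recursive rule and the logical form of the criterion.
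\begin{itemize}
\item In every constraint domain, the first two choices can be eliminated. A rule of arity $n$ has a best filter, computable with $O(n\log n)$ tests of the ``more general than'' relation (Theorems~\ref{th-best} and~\ref{th-algo}).
\item Whether some filter succeeds is decidable in polynomial time over finite trees (Corollary~\ref{co-term}). It is coNP-complete over linear real constraints with rational coefficients (Theorem~\ref{th-conp}).
\item Over finite trees, the third choice can be eliminated as well. If the criterion succeeds on some unfolding of a rule of size $m$, then it succeeds at depth $2^{O(m^2)}$ (Theorem~\ref{th-upper}), and depth $2^{\Omega(m^2)}$ is sometimes necessary (Theorem~\ref{th-lower}). The square is due to the filters: for the plain test, depth $2^{O(m)}$ is enough.
\end{itemize}

Sect.~\ref{s-prelim} fixes the notation and recalls the criterion. Sect.~\ref{s-best} deals with the best filter and Sect.~\ref{s-unf} with unfoldings. In Sect.~\ref{s-earlier} we compare our results and methods with earlier ones.

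\section{Preliminaries}\label{s-prelim}

\subsection{Rules and Queries}

We fix a constraint domain $\mathcal{D}$ with equality. Constraints are finite conjunctions of primitive constraints. A query $Q=\query{q(\tilde{t})}{d}$ describes the set $\Set{Q}=\{q(v(\tilde{t})) \mid \mathcal{D}\models_v d\}$. A query $Q'$ is \emph{more general than} $Q$ if $\Set{Q}\subseteq\Set{Q'}$. Checking one such inclusion is a \emph{subsumption test}.

Two domains get special attention. In $\Rlin$, constraints are linear equations and strict or non-strict linear inequalities over the reals, with rational coefficients written in binary. In $\Term$, they are equations between finite trees, over an infinite supply of function symbols of each arity.

Throughout, $r$ is a rule $p(\tilde{X})\leftarrow c\diamond p(\tilde{Y})$ of arity $n\geq1$. Here $\tilde{X}$ and $\tilde{Y}$ are disjoint sequences of distinct variables, and $c$ is satisfiable and may contain other variables. The \emph{size} of $r$ is the number of its symbol occurrences. We set
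\[R=\{(v(\tilde{X}),v(\tilde{Y}))\mid\mathcal{D}\models_v c\}\]
and write $\In$ and $\Out$ for the sets of first and second components of $R$.

The \emph{unfolding of depth $k$}, denoted by $r^k$, is obtained by chaining $k$ variable disjoint variants of $r$. Its relation is the $k$-fold composition $R^k$, and it \emph{exists} if $R^k\neq\emptyset$. We say that $r$ \emph{loops} if all its unfoldings exist. This means that $\query{p(\tilde{X})}{c}$ has an infinite derivation with respect to $\{r\}$.

\subsection{Filters}

For a set of positions $\tau\subseteq[1,n]$, we write $\bt$ for its complement, $x_\tau$ for the projection of a tuple $x$ on $\tau$, and $A_\tau$ for the projection of a set $A$ of tuples. The tuple $x[\tau\leftarrow a]$ is $x$ with $x_\tau$ replaced by $a$. A \emph{filter} is a pair $(\tau,\delta)$, where $\delta$ is a non-empty set of $\tau$-tuples described by a query.

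\begin{definition}[Successful Filter]\label{d-succ}
A filter $(\tau,\delta)$ is \emph{successful} for $r$ if
\begin{description}
\item[(F1)] for all $(x,y)\in R$ and $a\in\delta$, there is $y'$ such that $(x[\tau\leftarrow a],y')\in R$ and $y'_\bt=y_\bt$,
\item[(F2)] $\Out_\tau\subseteq\delta$,
\item[(F3)] $\In_\bt\subseteq\Out_\bt$.
\end{description}
A set of positions is \emph{successful} if it is part of a successful filter.
\end{definition}

This is the logical form of the criterion of \cite{PM05,PM09}. Conditions (F2) and (F3) say that the body of $r$ is $\Delta$-more general than its head, for $\Delta=(\tau,\delta)$. Given (F2), condition (F1) is equivalent to the property DNlog of either paper. For $\tau=\emptyset$ we get the plain test $\In\subseteq\Out$. The next lemma contains the soundness of the criterion.

\begin{lemma}\label{l-power}
If a filter is successful for $r$, then for every $j\geq1$ the unfolding $r^j$ exists and the filter is successful for $r^j$.
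\end{lemma}
\begin{proof}
Call pairs $(x^1,y^1),\dots,(x^j,y^j)$ of $R$ \emph{matched} if $y^i_\bt=x^{i+1}_\bt$ for all $i<j$. Let $a\in\delta$. By (F1), we can change $x^1_\tau$ into $a$ while changing $y^1$ only on $\tau$. The new $y^1_\tau$ is in $\delta$ by (F2), so we can change $x^2_\tau$ into it, and so on. We obtain $(x^1[\tau\leftarrow a],y')\in R^j$ with $y'_\bt=y^j_\bt$. This gives (F1) for $R^j$, and (F2) is inherited from $R$. Using (F3) $j$ times, from right to left, we find for each $b\in\In_\bt$ matched pairs with $y^j_\bt=b$. Hence $R^j$ is non-empty and satisfies (F3). \qed
\end{proof}

\section{Loop Inference Using the Best Filter}\label{s-best}

A successful filter need not be found by adding positions one at a time, nor by reading the condition off the head of the rule.

\begin{example}\label{e-lin}
In $\Rlin$, let $n=3$ and let $c$ be the conjunction of
\[X_1\geq0,\quad X_2\geq0,\quad X_3\geq0,\quad X_1+X_3\geq1,\]
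\[Y_1=X_2+1,\quad Y_2=X_1,\quad Y_3=X_3-1.\]
The filter with $\tau=\{1,2\}$ and $\delta=[1,\infty)\times[0,\infty)$ is successful. No other set of positions is. Indeed, (F3) fails for $\emptyset$. Changing one of $X_1$, $X_2$ changes the other position in the body. Finally, position $3$ cannot be filtered, because $Y_3$ may be $-1$. Moreover, the candidate $\delta=\In_\tau$ violates (F1): take $a=(0,0)$ and $x_3=0$.
\end{example}

\subsection{Neutral Sets of Positions}

We use a weakening of (F1) in which only some positions receive prescribed values, while some others may be adjusted freely.

\begin{definition}[Replaceable, Neutral]
Let $\rho\subseteq\sigma\subseteq[1,n]$. We write $\Rep(\rho,\sigma)$ if, for all $(x,y)\in R$ and $z\in\Out$, there is $(x',y')\in R$ such that
\[x'_\rho=z_\rho,\qquad x'_\bs=x_\bs,\qquad y'_\bs=y_\bs.\]
A set of positions $\tau$ is \emph{neutral} if $\Rep(\tau,\tau)$ holds.
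\end{definition}

Checking $\Rep(\rho,\sigma)$ is a subsumption test. Let $c'$ be a fresh variant of $c$, with body variables $\tilde{Y}'$, and let $q$ be a new predicate symbol. Then $\Rep(\rho,\sigma)$ holds if and only if
\begin{equation}\label{eq-test}
\Set{\query{q(\tilde{Y}'_\rho,\tilde{X}_\bs,\tilde{Y}_\bs)}{c\land c'}}
\subseteq
\Set{\query{q(\tilde{X}_\rho,\tilde{X}_\bs,\tilde{Y}_\bs)}{c}}.
\end{equation}

\begin{lemma}\label{l-delta}
A set $\tau$ is successful if and only if it is neutral and satisfies (F3). In that case, $(\tau,\Out_\tau)$ is a successful filter.
\end{lemma}
\begin{proof}
The set $\Out_\tau$ is described by a query with arguments $\tilde{Y}_\tau$ and constraint $c$. It is the least $\delta$ satisfying (F2), and shrinking $\delta$ preserves (F1). For this $\delta$, (F1) is $\Rep(\tau,\tau)$. \qed
\end{proof}

\begin{theorem}[Best Filter]\label{th-best}
In every constraint domain, $r$ has a greatest neutral set of positions $\tau^*$. If any filter is successful for $r$, then so is $(\tau^*,\Out_{\tau^*})$.
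\end{theorem}
\begin{proof}
The empty set is neutral. Let $\tau_1$ and $\tau_2$ be neutral, $(x,y)\in R$ and $z\in\Out$. Replace $x$ by $z$ on $\tau_1$, and then by the same $z$ on $\tau_2$. The second component changes only on $\tau_1\cup\tau_2$, so this union is neutral. Hence $\tau^*$ exists. By projection, (F3) passes from a set to its supersets. We conclude by Lemma~\ref{l-delta}. \qed
\end{proof}

\subsection{Computing the Best Filter}

When a set $\sigma\supseteq\tau^*$ is not neutral, we want to find a position that is to blame. For $\rho\subseteq\sigma$ and $i\in\sigma\setminus\rho$, let $\Ext(\rho,i,\sigma)$ be the statement $\Rep(\rho\cup\{i\},\sigma)$ restricted to those $(x,y)$ and $z$ that already satisfy $x_\rho=z_\rho$. It is again a subsumption test: write (\ref{eq-test}) for $\rho\cup\{i\}$ and add the constraint $\tilde{X}_\rho=\tilde{Y}'_\rho$ on the left.

\begin{lemma}\label{l-blame}
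Let $\rho\subseteq\sigma$ and $i\in\sigma\setminus\rho$.
\begin{enumerate}
\item If $\Rep(\rho,\sigma)$ holds and $\Rep(\rho\cup\{i\},\sigma)$ fails, then $\Ext(\rho,i,\sigma)$ fails.
\item If $\tau^*\subseteq\sigma$ and $\Ext(\rho,i,\sigma)$ fails, then $i\notin\tau^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying $\Rep(\rho,\sigma)$ and then $\Ext(\rho,i,\sigma)$ gives $\Rep(\rho\cup\{i\},\sigma)$, which proves the first item. For the second, suppose that $i\in\tau^*$, and let $(x,y)\in R$ and $z\in\Out$ satisfy $x_\rho=z_\rho$. Replace $x$ by $z$ on $\tau^*$, using neutrality. The new first component agrees with $z$ on $\rho\cup\{i\}$, and neither component changes outside $\sigma$. So $\Ext(\rho,i,\sigma)$ holds. \qed
\end{proof}

\begin{theorem}\label{th-algo}
In every constraint domain, one can compute $\tau^*$ and decide whether $r$ has a successful filter with at most $n(1+\lceil\log_2n\rceil)+1$ subsumption tests, on queries of size linear in that of $r$.
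\end{theorem}
\begin{proof}
Start with $\sigma=[1,n]$. While $\sigma$ is non-empty and $\Rep(\sigma,\sigma)$ fails, do the following. Write $\sigma=\{i_1,\dots,i_l\}$ and $\rho_j=\{i_1,\dots,i_j\}$. Then $\Rep(\rho_0,\sigma)$ holds trivially and $\Rep(\rho_l,\sigma)$ fails. By bisection, $\lceil\log_2l\rceil$ tests find $j$ such that $\Rep(\rho_{j-1},\sigma)$ holds and $\Rep(\rho_j,\sigma)$ fails. Remove $i_j$ from $\sigma$.

By Lemma~\ref{l-blame}, the inclusion $\tau^*\subseteq\sigma$ is preserved. On exit $\sigma$ is neutral, so $\sigma=\tau^*$. There are at most $n$ rounds, and one more test decides (F3). \qed
\end{proof}

\begin{example}[Example~\ref{e-lin} continued]
For $\sigma=\{1,2,3\}$, $\Rep(\sigma,\sigma)$ fails and $\Rep(\{1,2\},\sigma)$ holds. Position $3$ is removed, and $\{1,2\}$ is found to be neutral.
\end{example}

\subsection{Linear Constraints}

In $\Rlin$, guessing a filter and checking it would only place the problem in the second level of the polynomial hierarchy. Lemma~\ref{l-blame} does better, because it discards positions on the evidence of failed tests alone.

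\begin{theorem}\label{th-conp}
In $\Rlin$, deciding whether a rule has a successful filter is coNP-complete.
\end{theorem}
\begin{proof}
We first recall why the failure of a subsumption test is in NP. Write the tuples described by $Q'$ as those $w$ for which a system $Aw+Bv\rhd b$ has a solution $v$, where each row of $\rhd$ is $\geq$ or $>$. By Motzkin's transposition theorem \cite{Sch86}, there is no solution if and only if some $\lambda\geq0$ with $\lambda B=0$ satisfies either $\lambda(Aw-b)<0$, or $\lambda(Aw-b)\leq0$ with $\lambda$ positive on a strict row. If $\lambda$ has this property, then so does one of the extreme rays of $\{\lambda\geq0\mid\lambda B=0\}$ into which it decomposes. So $\lambda$ can be taken of polynomial size. We guess it and check by linear programming that some tuple described by $Q$ satisfies the resulting inequality.

Now consider a chain $[1,n]=\sigma_0\supset\dots\supset\sigma_l$ with $\sigma_{j+1}=\sigma_j\setminus\{i_j\}$, together with a failed test $\Ext(\rho_j,i_j,\sigma_j)$ for each $j<l$ and a failed test (F3) for $\sigma_l$. By Lemma~\ref{l-blame}, $\tau^*\subseteq\sigma_l$. So (F3) fails for $\tau^*$ and no filter is successful. Conversely, if no filter is successful, the algorithm of Theorem~\ref{th-algo} and Lemma~\ref{l-blame} yield such a chain. The problem is therefore in coNP.

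For hardness, take a graph on $[1,n]$ with edge set $E$ and an integer $\kappa\geq0$. It is NP-complete to decide whether some cut has more than $\kappa$ edges \cite{GJ79}. Let $c$ be
\[\bigwedge_i 0\leq X_i\leq1\ \land\bigwedge_{ij\in E}\bigl(Z_{ij}\geq Y_i-Y_j\land Z_{ij}\geq Y_j-Y_i\bigr)\ \land\sum_{ij\in E}Z_{ij}\leq\kappa.\]
A neutral set satisfies $\Out_\tau\subseteq\In_\tau$. Here $\In$ is bounded and $\Out$ contains the line through $0$ and $(1,\dots,1)$, so $\tau^*=\emptyset$. Thus some filter is successful if and only if $\sum_{ij\in E}|y_i-y_j|\leq\kappa$ on $[0,1]^n$. By convexity, this holds if and only if no cut has more than $\kappa$ edges. \qed
\end{proof}

\subsection{Finite Trees}

In $\Term$, we solve $c$ by unification and write the rule as $p(\tilde{s})\leftarrow p(\tilde{t})$. If the rule had size $m$, these two atoms have at most $m$ distinct subterms. Between solved queries, ``more general than'' is the usual instance relation, as one sees by replacing variables with fresh constants. A subsumption test thus reduces to unification, which takes polynomial time even on terms given with sharing \cite{PW78}. Theorem~\ref{th-algo} gives:

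\begin{corollary}\label{co-term}
In $\Term$, one can compute the best filter of a rule, and decide whether it is successful, in polynomial time.
\end{corollary}

We also need a syntactic form of success. It is essentially the condition DNsyn of \cite{PM05}.

\begin{lemma}\label{l-syn}
A set $\tau$ is successful for $p(\tilde{s})\leftarrow p(\tilde{t})$ if and only if
\begin{description}
\item[(T1)] no variable of $\tilde{s}_\tau$ occurs in $\tilde{s}_\bt$ or in $\tilde{t}_\bt$,
\item[(T2)] $\tilde{t}_\tau$ is an instance of $\tilde{s}_\tau$,
\item[(T3)] $\tilde{s}_\bt$ is an instance of $\tilde{t}_\bt$.
\end{description}
\end{lemma}
\begin{proof}
(T3) is (F3). By (\ref{eq-test}), $\tau$ is neutral if and only if some substitution maps $(\tilde{s}_\tau,\tilde{s}_\bt,\tilde{t}_\bt)$ to $(\tilde{t}'_\tau,\tilde{s}_\bt,\tilde{t}_\bt)$, where $\tilde{t}'$ is a fresh variant of $\tilde{t}$. Such a substitution fixes the variables of $\tilde{s}_\bt$ and $\tilde{t}_\bt$, and maps those of $\tilde{s}_\tau$ to terms whose variables are all fresh. It exists exactly when (T1) and (T2) hold. \qed
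\end{proof}

\section{Loop Inference Using Unfoldings}\label{s-unf}

In this section the domain is $\Term$. Unfolding may or may not help.

\begin{example}\label{e-swap}
Consider $p(h(A,U),h(g(B),V))\leftarrow p(h(g(A),V),h(B,U))$. Conditions (T2) and (T3) force $\tau=\{1\}$, and then (T1) fails because of $U$. In the unfolding of depth $2$, the variables $U$ and $V$ are back in place and $\{1\}$ is successful.
\end{example}

\begin{example}\label{e-from}
The rule $p(X,[X|L])\leftarrow p(g(X),L)$ loops. Its unfolding of depth $k$ is $p(X,[X,\dots,g^{k-1}(X)|L])\leftarrow p(g^k(X),L)$. Again $\tau=\{1\}$ is forced, but now (T1) fails for every $k$.
\end{example}

To tell such cases apart, we show that a sufficiently deep unfolding consists of two ends of bounded length, joined by a shift-invariant middle part.

\subsection{Unfoldings as Equivalence Relations}

Let $r$ be a rule of size $m$, in solved form $S\leftarrow T$. Let $N$ be the set of subterms of the atoms $S$ and $T$, the atoms included, so that $|N|\leq m$. A \emph{node} is a pair $(u,i)\in N\times\mathbb{Z}$. It stands for $u$ in the $i$-th variant of $r$, and $i$ is its \emph{time}. If $u=f(u_1,\dots,u_l)$ with $l\geq0$, the node has \emph{label} $f$ and \emph{children} $(u_1,i),\dots,(u_l,i)$. Variables have no label. A \emph{shift} adds the same integer to all times.

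An equivalence relation on nodes is \emph{closed} if related nodes with the same label have pairwise related children. For an interval $I\subseteq\mathbb{Z}$, let $\approx_I$ be the least closed equivalence on $N\times I$ that contains the \emph{links} $((T,i),(S,i+1))$ for $i,i+1\in I$. This relation grows with $I$ and commutes with shifts. We write $\approx$ for $\approx_{\mathbb{Z}}$; it is the union of the $\approx_I$ for finite $I$.

We use the standard description of unifiers \cite{PW78}. For finite $I$, the links are unifiable if and only if no class of $\approx_I$ has two different labels and the child relation on classes is acyclic. The most general unifier then gives each node $x$ a value $\val_I(x)$. A class with no label gets a variable of its own. A class containing a labelled node gets that label applied to the values of its children. For $I=[1,k]$, the head and body of $r^k$ are $\val_I(S,1)$ and $\val_I(T,k)$. We denote their arguments by $\tilde{s}^k$ and $\tilde{t}^k$. If $k\geq K$, then $\tilde{s}^k$ is an instance of $\tilde{s}^K$, and $\tilde{t}^k$ is an instance of $\tilde{t}^K$.

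For a shift-invariant equivalence $\equiv$ on nodes, say that $u$ and $v$ are in the same \emph{component} if $(u,i)\equiv(v,j)$ for some $i,j$. The integers $d$ with $(u,0)\equiv(u,d)$ form a group $\pi(u)\mathbb{Z}$, with $\pi(u)\geq0$. The \emph{period} $\pi(u)$ is constant on each component.

\begin{lemma}\label{l-window}
With $G=6^m$ and $W=25m^26^m$, the relation $\approx$ has these properties.
\begin{description}
\item[(A1)] If $u$ and $v$ are in the same component, then $(u,0)$ is related to $(v,d)$ for some $d$ with $|d|\leq G$.
\item[(A2)] Every period is at most $G$.
\item[(A3)] If $(u,i)$ and $(v,j)$ are related and $i\leq j$, then $(u,i)\approx_{[i-W,j+W]}(v,j)$.
\end{description}
\end{lemma}
\begin{proof}
We build $\approx$ in steps. We maintain a shift-invariant equivalence $\equiv$ that satisfies (A1)--(A3) for current values of $G$ and $W$. Initially $\equiv$ is equality, $G=1$ and $W=0$. A step adds to $\equiv$ all shifts of a new pair $P=((a,0),(b,d))$ such that $|d|\leq G$ and $P$ satisfies the conclusion of (A3).

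The first step adds the link $((T,0),(S,1))$. Suppose later that $\equiv$ is not closed, because of two nodes $(u,0)\equiv(v,d_1)$. Take $(u,0)\equiv(v,d_0)$ with $|d_0|\leq G$. Since $d_1\in d_0+\pi(u)\mathbb{Z}$, closure already fails for $((u,0),(v,d_0))$ or for $((u,0),(u,\pi(u)))$. Two unrelated children of that pair are a suitable $P$, since every $\approx_I$ is closed. When no step is possible, $\equiv$ is $\approx$.

Let $e_1=\pi(a)$. There are three kinds of steps.
\begin{enumerate}
\item The components of $a$ and $b$ differ. They merge, and we set $e_2=\pi(b)$. Properties (A1) and (A2) hold with $3G$.
\item The components coincide and $e_1=0$. Take $(a,0)\equiv(b,d')$ with $|d'|\leq G$, and set $e_2=|d-d'|$. Then $0<e_2\leq2G$, and (A1) and (A2) hold with $2G$.
\item The components coincide and $e_1>0$. Define $e_2$ as in the second case. It is not a multiple of $e_1$, as $P$ is new. There is no need to change $G$.
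\end{enumerate}
In each case the new period of $a$ is $\gcd(e_1,e_2)$. There are at most $m$ steps of each of the first two kinds, so $G$ never exceeds $6^m$. Consider the sum of $\log_2\pi$ over the components of non-zero period $\pi$. A step of the first kind does not increase it, one of the second kind adds at most $3m$, and one of the third kind subtracts at least $1$. Hence there are at most $2m+3m^2\leq5m^2$ steps.

It remains to show that (A3) holds after a step with $W+5G$, where $G$ is the value before the step. Let $(u,i)$ and $(v,j)$ be related nodes in the new component of $a$, with $i\leq j$. It suffices to join them by a chain of old pairs and shifts of $P$ whose times stay in $[i-5G,j+5G]$.

At most two such pairs lead from $(u,i)$ to some $(a,i')$, within distance $2G$ of $i$. Likewise $(v,j)$ leads to some $(a,j')$. The difference $j'-i'$ is a sum of moves $\pm e_1$ and $\pm e_2$, each of length at most $2G$. We perform them in such an order as to move towards $j'$ each time, until $j'$ is reached. We then stay within $2G$ of the interval between $i'$ and $j'$. A move $\pm e_1$ is an old pair. A move $\pm e_2$ is a chain through copies of $b$, each within distance $G$ of an end of the move. This gives the bound $2G+2G+G$. \qed
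\end{proof}

From now on, $G$ and $W$ have the values of Lemma~\ref{l-window}, and periods refer to $\approx$. A node $(u,i)$ is \emph{periodic} if $\pi(u)>0$. By (A1), two $\approx$-related nodes whose times differ by more than $G$ are periodic.

\subsection{The Ends of a Deep Unfolding}

Let $I=[1,K]$ with $K\geq2(W+G)$. The \emph{left margin} consists of the nodes with time in $[1,W]$, the \emph{left seam} of those with time in $[W+1,W+G]$, and the \emph{left zone} is their union. The right margin, seam and zone are defined symmetrically, and the two zones are disjoint. The \emph{interior} consists of the nodes of $N\times I$ outside both margins. By (A3), $\approx_I$ and $\approx$ coincide on the interior. A node is \emph{early} if it is $\approx$-related to a node of time at most $W$.

\begin{lemma}\label{l-ends}
For $I=[1,K]$ with $K\geq2(W+G)$:
\begin{description}
\item[(B1)] the restriction of $\approx_I$ to the left zone does not depend on $K$;
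\item[(B2)] a class of $\approx_I$ that meets the left zone and is not contained in it meets the left seam;
\item[(B3)] if the $\approx_I$-class of an early node of the left zone contains a labelled node, then it contains a labelled node of the left zone.
\end{description}
\end{lemma}
\begin{proof}
Let $\lambda$ be the least closed equivalence on the left zone that contains the links inside this zone and the restriction of $\approx$ to the left seam. It does not depend on $K$. Define $\nu$ in the same way on the right zone, and let $\mu$ be the restriction of $\approx$ to the interior. These three closed relations are contained in $\approx_I$, and $\mu$ coincides with $\lambda$ and $\nu$ on the respective seams.

Let $\gamma$ be the equivalence they generate. A chain of pairs can enter or leave a margin only through the adjacent seam. Hence $\gamma$ restricts to $\lambda$, $\mu$ and $\nu$ on their domains, and it satisfies (B1), (B2) and their mirror images. We also have:
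\begin{quote}
$(*)$ If the $\gamma$-class of a periodic node $y$ meets a seam, then it contains a shift of $y$ that lies in this seam.
\end{quote}
Indeed, by (A2) the seam contains a shift $y'\approx y$, and $\gamma$ coincides with $\approx$ on the seam.

We show that $\gamma$ is closed. Let $x$ and $y$ be $\gamma$-related nodes with the same label. If their class is contained in a zone, we use the closure of $\lambda$ or $\nu$. Otherwise, suppose that $x$ lies in a margin. It is related to a node outside the adjacent zone, hence is periodic. By (B2) and $(*)$, it is related by $\lambda$ or $\nu$ to one of its shifts in the seam, so their children are related too. We may thus replace $x$, and likewise $y$, by an interior node, and use the closure of $\mu$. As $\gamma$ contains all links, it equals $\approx_I$.

For (B3), let $y$ be a labelled node of the class, outside the left zone. Its time exceeds $W+G$ and it is early, so it is periodic. We conclude by (B2) and $(*)$. \qed
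\end{proof}

An \emph{address} of a term is the sequence of argument numbers that leads to one of its subterms. Following an address $\alpha$ of the head of $r^K$ from $(S,1)$, through children of labelled nodes, leads to a class of $\approx_{[1,K]}$. We call it the \emph{class at $\alpha$}, and we proceed likewise for the body. The next lemma says that the part of the head which overlaps the body has reached its final form at depth $2(W+G)$.

\begin{lemma}\label{l-common}
Suppose that $r$ loops and that $2(W+G)\leq K\leq k$. Call an address \emph{common} if it is an address both of the head of $r^k$ and of the body of $r^K$.
\begin{enumerate}
\item Every common address $\alpha$ is an address of the head of $r^K$. At $\alpha$, the heads of $r^K$ and $r^k$ have the same function symbol, or both have a variable. The class at $\alpha$ in the head of $r^K$ contains a node $x_\alpha$ of the left zone, and $x_\alpha$ is $\approx$-related to a node of time at most $0$.
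\item Let the body of $r^K$ have the same variable at two common addresses $\alpha$ and $\beta$. If the head of $r^k$ has equal subterms at $\alpha$ and $\beta$, then so does the head of $r^K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I=[1,K]$ and $I'=[1,k]$. Since $r$ loops, no class of $\approx$ has two labels. Read the body of $r^K$ on the interval $[1-K,0]$, starting from $(T,0)$. We have $(T,0)\approx(S,1)$, and $\approx$ is closed. So at a common address, the class in this body and the class in the head of $r^k$ lie in a single class of $\approx$. In particular, their nodes are $\approx$-related to a node of time at most $0$, and are early.

We prove the first item by induction on $\alpha$, starting from the node $(S,1)$. Suppose that $x_\alpha$ has been found. If its $\approx_{I'}$-class has no label, neither has its $\approx_I$-class. Otherwise, by (B3), the $\approx_{I'}$-class contains a labelled node $y$ of the left zone. By (B1), $y\approx_Ix_\alpha$. So the two heads have the same symbol at $\alpha$, and the children of $y$ serve for the addresses just below $\alpha$.

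In the second item we have $x_\alpha\approx x_\beta$, by the first paragraph. So it suffices to prove the following: if $x\approx y$ are in the left zone and $\val_{I'}(x)=\val_{I'}(y)$, then $\val_I(x)=\val_I(y)$. We use induction on the size of $\val_{I'}(x)$. If both nodes are in the seam, then $x\approx_Iy$. Otherwise one is in the margin, so both are early. If their value is a variable, then $x\approx_{I'}y$, and $x\approx_Iy$ by (B1). If not, (B3) and (B1) give labelled nodes $x'\approx_Ix$ and $y'\approx_Iy$ in the left zone. Corresponding children of $x'$ and $y'$ lie in the left zone, are $\approx$-related, and have equal and smaller values under $\val_{I'}$. The induction hypothesis applies to them. \qed
\end{proof}

Reversing time exchanges $S$ with $T$ and heads with bodies. We shall also use Lemma~\ref{l-common} in this mirror form.

\subsection{An Upper Bound on the Depth}

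\begin{theorem}[Depth Bound]\label{th-upper}
For every rule $r$ of size $m$ over $\Term$, there is $K\leq6^{m^2}+52m^26^m$ such that every set of positions that is successful for some unfolding of $r$ is successful for $r^K$. Whether some unfolding of $r$ has a successful filter is decidable in time $2^{O(m^2)}$.
\end{theorem}
\begin{proof}
Let $\Pi\leq G^m$ be the product of the non-zero periods of the elements of $N$. Let $K$ be the least multiple of $\Pi$ with $K\geq2(W+G)$. It satisfies the stated bound. Suppose that $\tau$ is successful for $r^{k_0}$, and set $k=Kk_0$. By Lemma~\ref{l-power}, $r$ loops and $\tau$ is successful for $r^k$. We check the conditions of Lemma~\ref{l-syn} for $r^K$.

The tuple $\tilde{s}^k_\bt$ is an instance of $\tilde{t}^k_\bt$, hence of $\tilde{t}^K_\bt$. So all addresses of the body of $r^K$ that begin in $\bt$ are common. By the two items of Lemma~\ref{l-common}, $\tilde{s}^K_\bt$ is an instance of $\tilde{t}^K_\bt$. This is (T3), and the mirror argument gives (T2).

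For (T1), let a variable $V$ occur in $\tilde{s}^K_\tau$ at address $\alpha$, and let $C$ be its class in $\approx_{[1,K]}$. By (T2), $\alpha$ is an address of the body of $r^K$, so it is common. By Lemma~\ref{l-common}, the head of $r^k$ has a variable $Z$ at $\alpha$. All nodes of $C$ have value $Z$ under $\val_{[1,k]}$. Moreover, $C$ meets the left zone, and its nodes are $\approx$-related to a node of time at most $0$.

If $V$ occurs in $\tilde{s}^K_\bt$, then $Z$ occurs in $\tilde{s}^k_\bt$, which contradicts (T1) for $r^k$.

Suppose that $V$ occurs in $\tilde{t}^K_\bt$, at address $\beta$. By (T3) and the mirror form of Lemma~\ref{l-common}, $C$ meets the right zone, and its nodes are $\approx$-related to a node of time at least $K+1$. So they are periodic, and by (B2) one of them, say $z$, lies in the interior of $[1,K]$. Let $z'$ be the shift of $z$ by $k-K$. This shift maps $\approx_{[1,K]}$ into $\approx_{[1,k]}$ and $(T,K)$ to $(T,k)$. Hence $z'$ belongs to the class at $\beta$ in the body of $r^k$. Since $\Pi$ divides $k-K$, we have $z\approx z'$. Both nodes are in the interior of $[1,k]$, so $z\approx_{[1,k]}z'$. Thus $Z$ occurs in $\tilde{t}^k_\bt$, which again contradicts (T1) for $r^k$.

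To decide the problem, apply Corollary~\ref{co-term} to each existing unfolding up to the stated depth. Written as a conjunction of equations, $r^j$ has size $O(jm)$. \qed
\end{proof}

The factor $\Pi$ was needed only for (T1), which is void when $\tau=\emptyset$. Taking $K=2(W+G)$ in the same proof gives:

\begin{corollary}
If some unfolding of a rule of size $m$ over $\Term$ passes the plain subsumption test, then one of depth at most $52m^26^m$ does.
\end{corollary}

\subsection{A Matching Lower Bound}

In Example~\ref{e-swap}, success had to wait until two variables were back in place. We now make $n$ variables travel around cycles of different exponential lengths. All the cycles go through one queue, which is described by $O(n)$ symbols. In this subsection $n\geq1$ is a parameter, and the arity is $2$. Let
\begin{align*}
L&=f(E_1,f(E_2,\dots f(E_n,V)\dots)),\\
L'&=f(f(\dots f(U,E_n)\dots,E_2),E_1),
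\end{align*}
and let $r_n$ be the rule
\begin{align*}
&p\bigl(h(A,U),\ h'(g(B),L,[Y_1|Z_1],\dots,[Y_{n-1}|Z_{n-1}],[Y_n])\bigr)\\
&\qquad\leftarrow p\bigl(h(g(A),[Y_1,\dots,Y_n]),\ h'(B,L',V,Z_1,\dots,Z_{n-1})\bigr).
\end{align*}
We call the second argument of $h$ the \emph{entry}, the second argument of $h'$ the \emph{tree}, and the last $n$ arguments of $h'$ the \emph{stages}.

\begin{theorem}\label{th-lower}
The rule $r_n$ has size $O(n)$. Its unfolding of depth $k$ has a successful filter if and only if $k$ is a multiple of
\[\ell_n=\mathrm{lcm}(2^n+2,\dots,2^n+n+1),\]
and $\ell_n\geq2^{n^2}/(n-1)!=2^{n^2-O(n\log n)}$.
\end{theorem}
\begin{proof}
Write addresses in the tree with $0$ for left and $1$ for right. One step moves the subtree $E_j$ from $1^{j-1}0$ to $0^{j-1}1$. So it adds one to every address of length $n$ other than $1^n$, read in binary with the least significant digit first. It also moves the entry to $0^n$, and the subtree at $1^n$ to the first stage. The tree is therefore a queue of length $2^n$.

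Let $u$ be a list of $n$ variables. Let $\tilde{v}$ consist of the complete $f$-tree of depth $n$ with a list of $n$ variables at each leaf, followed by lists of $n,n-1,\dots,1$ variables. All these variables are distinct. With $u$ as the entry and $\tilde{v}$ as the tree and stages, one step produces $u\theta$ and $\tilde{v}\theta$ for a permutation $\theta$ of the variables. The $l$-th element of the entry visits the $2^n$ leaves, then the stages $1,\dots,l$, and returns. So $\theta$ has $n$ cycles, of lengths $2^n+l+1$ for $l\in[1,n]$, and each cycle contains exactly one variable of $u$.

Conversely, consider a ground atom from which $k\geq2^n+n+1$ steps are possible. Call an address of the tree \emph{present} if all its proper prefixes carry $f$. The head of $r_n$ requires $1^n$ to be present. Any other address of length $n$ is present before a step if and only if its successor is present after it. So all addresses of length $n$ are present initially. Within $k$ steps, the entry, each leaf and the content of each stage pass through all the stages ahead of them. This forces each of them to be a list of the length prescribed above. Hence, for such $k$, the rule $r_n^k$ has the same ground instances as
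\[p\bigl(h(A,u),\,h'(g^k(B),\tilde{v})\bigr)\leftarrow p\bigl(h(g^k(A),u\theta^k),\,h'(B,\tilde{v}\theta^k)\bigr).\]

We apply Lemma~\ref{l-syn} to this rule. Condition (T3) forces $1\in\tau$, and (T2) forces $2\notin\tau$. Both hold for $\tau=\{1\}$. Condition (T1) then says that no variable of $u$ occurs in $\tilde{v}\theta^k$. This means that $\theta^k$ fixes each variable of $u$, that is, $\ell_n$ divides $k$.

Now let $k$ be arbitrary. Every positive multiple of $\ell_n$ is at least $2^n+n+1$, so it is a successful depth. If $k$ is a successful depth, then by Lemma~\ref{l-power} so are $jk$ and $(j+1)k$ for large $j$. Both are multiples of $\ell_n$, hence so is $k$.

Finally, let $a=2^n+2$ and multiply the identity
\[\frac{(n-1)!}{a(a+1)\cdots(a+n-1)}=\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{(-1)^j}{a+j}\]
by $\ell_n$. The left side is positive and the right side is an integer. So $\ell_n\,(n-1)!\geq a^n\geq2^{n^2}$. \qed
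\end{proof}

\section{Connections with Earlier Results}\label{s-earlier}

The criterion and its soundness are due to Payet and Mesnard \cite{PM05,PM09}. For logic programs, \cite{PM06} computes filters syntactically. For constraint programs, the procedure of \cite{PM09} enumerates the sets $\tau$ and takes for $\delta$ the projection of the constraint on the head, that is, $\In_\tau$. Theorem~\ref{th-algo} replaces the $2^n$ candidates by $O(n\log n)$ tests and misses no successful filter, whereas no filter of the form $(\tau,\In_\tau)$ succeeds in Example~\ref{e-lin}. Shrinking a set of positions until it becomes safe is familiar from redundant argument filtering \cite{LS96}, where the position to drop is read off the syntax. Lemma~\ref{l-blame} finds it in an arbitrary constraint domain. The complexity of inclusion between projections of polyhedra is known, see for instance \cite{ERSW14}. What Theorem~\ref{th-conp} adds is that quantifying over all filters costs nothing more.

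Single recursive rules over finite trees were analysed with weighted graphs by Devienne \cite{Dev90} and by De~Schreye, Verschaetse and Bruynooghe \cite{DVB90}. The description of repeated unification by offsets and periods, valid away from the two ends, comes from Devienne's work. Similar arithmetic appears in the semi-unification algorithm of \cite{KMNS91}. Lemmas~\ref{l-window} and~\ref{l-ends} are quantitative versions of this picture, proved here in the form we need. The queue in Theorem~\ref{th-lower} is the classical binary adding machine.

The weighted graph methods address whether a rule loops, a question that becomes undecidable for a prescribed initial query \cite{DLR93}. Theorem~\ref{th-upper} decides a different property, as Example~\ref{e-from} shows, and one that depends precisely on the two ends. Likewise, the recent decision procedure for the termination of linear constraint loops \cite{KOW26} concerns infinite runs on values, which a rule with a successful filter need not have (Example~\ref{e-lin} has none).

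\section{Conclusion}

For a single recursive rule, the search for a filter can be replaced by a short computation in any domain where subsumption is decidable. Over finite trees, the search through unfoldings can be stopped too, and the worst-case depth of the first success is $2^{\Theta(m^2)}$. The best filter can be computed for each recursive unfolding of an arbitrary program, but our depth bound covers only the unfoldings of one rule over $\Term$. Theorem~\ref{th-lower} bounds the depth from below, not the complexity of the decision problem. We do not know whether eventual success can be decided in polynomial time, without building the unfoldings.

\end{document}
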